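# The Manifold Error Makes Quantile Regression with $l_1$ and Laplacian Regularizers Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the nonzero coefficients of kernel quantile regression with an $l_1$-regularizer and a graph Laplacian regularizer, when the labeled sample is fixed and the number $u$ of unlabeled points grows. The kernel is the Matérn kernel $(1-\Delta)^{-m}$ of a closed $d$-dimensional manifold. For all fixed positive regularization parameters, the fraction of nonzero coefficients tends to zero at a polynomial rate. If the labels carry a signal and the graph penalty is strong, their number in a region away from the labeled points is $u^{d/(4m+d)+o(1)}$. When the graph energy is replaced by its population value, this number becomes proportional to $u$. One label suffices for both conclusions.

## Keywords

Semi-Supervised Learning, Quantile Regression, $l_1$-Regularizer, Manifold Error, Sparsity, Matérn Kernel

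## 1. Introduction

Kernel quantile regression with an $l_1$-regularizer is a linear program. With $l$ labels it has a solution with at most $l$ nonzero coefficients, however many centers are offered. Feng, Chen and Rong [1] add the graph Laplacian regularizer of [2] and offer all labeled and unlabeled points as centers. They call the difference between the graph energy and its population value the manifold error. They also give a sufficient condition for a single coefficient to vanish, but no count.

We ask how many centers this algorithm uses, and what the manifold error does to that number. For Matérn kernels and a strong graph penalty, the count away from the labeled points is as follows.

| Graph term | Number of nonzero coefficients |
|---|---|
| none | at most $l$, for some minimizer |
| graph Laplacian of the sample | $u^{d/(4m+d)+o(1)}$ |
| population Laplacian | of order $u$ |

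The last two objectives differ only by the manifold error, which tends to zero. Yet removing it destroys the sparsity.

Earlier work obtains sparse manifold regularization by changing the graph penalty [3]. For supervised least squares, a polynomially small fraction of nonzero coefficients is proved in [4] for $l_q$-regularizers with $q<1$. Polynomial counts are classical for monotone estimators on the line [5] [6], and polylogarithmic counts are known for Gaussian mixture likelihoods [7] [8] [9]. The closest work in spirit is that of Han, Shen and Wu [9], who also play a small-ball estimate for the empirical fluctuation of a dual function against polynomial approximation of the remainder. Their count rests on Jensen's formula and needs an analytic kernel. Our kernel has finite smoothness, the dimension is arbitrary, and there is neither label noise nor added randomization.

Two further ideas are borrowed. Anti-concentration by coupling with a slightly changed law follows Chatterjee [10]. The lower bounds adapt the local energy method for higher-order free boundary problems, due to Bernis [11], together with De Giorgi's iteration. No estimate from [1] is used.

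## 2. The Model

Let $X$ be a smooth, connected, compact Riemannian manifold without boundary, of dimension $d$ and volume $|X|$. The labeled sample $(x_i,y_i)_{i=1}^l$ is fixed. The unlabeled points $x_{l+1},x_{l+2},\dots$ are independent with law $\rho_X=p\,dx$. Put $n=l+u$ and $\nu_n=n^{-1}\sum_{j\le n}\delta_{x_j}$.

We use the same letter for a symmetric continuous kernel $K$ and its integral operator. For $\alpha\in\mathbb R^n$, let
$$\mu=\sum_j\alpha_j\delta_{x_j},\qquad f=K\mu=\sum_j\alpha_jK(\cdot,x_j).$$
With the pinball loss $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$, $0<\tau<1$, we minimize
$$F_\nu(\alpha)=\frac1l\sum_{i=1}^l\rho_\tau(y_i-f(x_i))+\gamma_A\|\alpha\|_1+\gamma_I\iint\omega(x,x')(f(x)-f(x'))^2\,d\nu(x)\,d\nu(x').\tag{2.1}$$
The choice $\nu=\nu_n$ is the algorithm of [1]. The choice $\nu=\rho_X$ keeps the same centers and removes the manifold error $F_{\nu_n}-F_{\rho_X}$.

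Let $\gamma_A,\gamma_I>0$ and let $\alpha$ be any minimizer. The center $x_j$ is *active* if $\alpha_j\ne0$, and $N(E)$ is the number of active centers in $E\subset X$. Comparison with zero gives $\|\alpha\|_1\le M:=F_\nu(0)/\gamma_A$.

Put $\lambda=4\gamma_I$ and define the *residual*
$$r(x)=\lambda\int\omega(x,x')(f(x)-f(x'))\,d\nu(x').\tag{2.2}$$
For $\nu=\nu_n$, the values $r(x_j)$ are a multiple of the graph Laplacian of $f$. The subgradient conditions give a measure $S=\sum_{i\le l}s_i\delta_{x_i}$, $|s_i|\le1/l$, for which the *dual function* $\eta=K(S-r\nu)$ satisfies
$$|\eta(x_j)|\le\gamma_A\ \text{ for all }j,\qquad \eta(x_j)=\gamma_A\operatorname{sign}\alpha_j\ \text{ if }\alpha_j\neq0.\tag{2.3}$$

## 3. The Restriction

Throughout, $p$ and $\omega$ are smooth and strictly positive, and $\omega$ is symmetric. Gaussian weights on an embedded manifold are an example.

**Definition 3.1.** *For an integer $m>d/2$, let $P=(1-\Delta)^m$, where $\Delta$ is the Laplace–Beltrami operator. The Matérn kernel $K$ is the kernel of $P^{-1}$. We write*
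$$\vartheta=\frac d{4m+d},\qquad \|V\|_s=\|(1-\Delta)^{s/2}V\|_{L^2}.$$

Note that $K1=1$. The next condition is used only in Sections 6 and 7.

**Definition 3.2.** *The labels carry a signal if, for some $c^*\in\mathbb R$,*
$$\frac1l\sum_{i=1}^l\rho_\tau(y_i-c^*)+\gamma_A|c^*||X|<\frac1l\sum_{i=1}^l\rho_\tau(y_i).\tag{3.1}$$

For one label $y_1>0$ this means $\gamma_A|X|<\tau$.

Constants $c,C>0$ do not depend on $n$, the unlabeled sample or the minimizer, and $n$ is always sufficiently large. "With high probability" means with probability $1-O(n^{-2})$, simultaneously for all minimizers. By the Borel–Cantelli lemma, such statements hold almost surely for all large $n$.

Fix finitely many charts, defined on $(-3,4)^d$ and with non-dense images, such that the images of $[0,1]^d$ cover $X$. Cubes and polynomials refer to these coordinates.

**Lemma 3.1.** *The kernel belongs to $C^{2m-d-1}(X\times X)$, and its derivatives of that order have modulus of continuity $C\delta\log(1/\delta)$ for $\delta\le1/2$. It is smooth off the diagonal, where*
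$$|\partial_x^\beta K(x,t)|\le C_\beta\operatorname{dist}(x,t)^{-|\beta|}.\tag{3.2}$$

*Proof.* The operator $P^{-1}$ is pseudodifferential of order $-2m$ [12]. So $K$ is smooth off the diagonal and locally equals $\int e^{i(x-t)\cdot\xi}a(x,t,\xi)\,d\xi$ plus a smooth function, with an amplitude of order $-2m$. After $2m-d-1$ differentiations, an increment of length $\delta$ is at most
$$C\int(1+|\xi|)^{-d-1}\min\{1,\delta(1+|\xi|)\}\,d\xi\le C\delta\log(1/\delta).$$
For (3.2), differentiate and then integrate by parts $|\beta|$ times in $\xi$. □

In particular, $f$ and $r$ have uniformly bounded Hölder norms of exponent $1/2$.

**Lemma 3.2.** *Let $q\neq0$ be a polynomial of degree at most $D$, and divide a cube $Q$ into $b_1^d$ congruent subcubes. If $0<t<1$ and $t\le C_0b_1^{-D}$, then at most $C(d,D,C_0)\,b_1^{d-1}$ subcubes meet*
$$G=\{x\in Q:|q(x)|\le t\sup\nolimits_Q|q|\}.$$

*Proof.* Rescale $Q$ to the unit cube. The Brudnyi–Ganzburg inequality [13],
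$$\sup\nolimits_Q|q|\le(4d/|G|)^D\sup\nolimits_G|q|,$$
gives $|G|\le C/b_1$. This bounds the number of subcubes contained in $G$. Any other subcube meeting $G$ meets the zero set of the nonzero polynomial $q^2-t^2\sup_Q|q|^2$. By Wongkew's theorem [14], the $s$-neighborhood of that set has volume at most $C(d,D)s$ in $Q$. Take $s=\sqrt d/b_1$. □

## 4. Error Analysis

In Sections 4.1–4.4 we take $\nu=\nu_n$ and work in one chart. The idea is that, on most small cubes, $\eta$ is determined to high accuracy by the sample and two polynomials. These have too few parameters to make many local maxima of $\eta$ equal to $\gamma_A$.

### 4.1. Decomposition of the Dual Function

Fix a small $\kappa>0$ and put
$$b=\lceil n^\kappa\rceil,\qquad B=8m+8d+12.$$
Constants may depend on $\kappa$, but $B$ does not. A cube $Q\subset[0,1]^d$ of side $\delta$ is *admissible* if
$$\delta\le b^{-B},\qquad n\delta^d\ge b^B.$$
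Write $c_Q$ for its center and $sQ$ for its concentric dilation. We use only a bounded number of deterministic grids, hence $O(n)$ admissible cubes. By Chernoff's inequality, with high probability all of them satisfy
$$\nu_n(Q)\le C\delta^d,\qquad \nu_n(bQ)\le C(b\delta)^d.\tag{4.1.1}$$

Let $T_Q(x,t)$ be the Taylor polynomial of $K$ of degree $2m-d-1$ at $(c_Q,c_Q)$, and let $K_Q=K-T_Q$. The coefficients of $T_Q$ are bounded, and Lemma 3.1 gives
$$|K_Q|\le C(s\delta)^{2m-d}\log n\quad\text{on }sQ\times sQ,\qquad 1\le s\le b.\tag{4.1.2}$$

**Proposition 4.1.** *There is $D=D(\kappa,m,d)$ with the following property. If $Q$ is admissible and $bQ$ contains no labeled point, there are polynomials $q_0,q$ of degree at most $D$ such that*
$$\eta(t)=q_0(t)-\int_{bQ}r(x)K_Q(x,t)\,d\nu_n(x)+O(n^{-2m-2}),\qquad t\in Q,\tag{4.1.3}$$
$$r(x)=q(x)+O\big(|\mu|(b^2Q)(b\delta)^{2m-d}\log n+n^{-2m-2}\big),\qquad x\in bQ.\tag{4.1.4}$$
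*In particular, $|q_0|\le C$ on $Q$ and $|q|\le C$ on $bQ$.*

*Proof.* Choose an integer $D_0\ge(2m+2)/\kappa$ and put $D=2D_0$. For $x\notin bQ$, (3.2) shows that $K(x,\cdot)$ differs on $Q$ from its Taylor polynomial of degree $D_0$ by $O(b^{-D_0})=O(n^{-2m-2})$. For $x\in bQ$ write $K=T_Q+K_Q$. Integration against $S-r\nu_n$ gives (4.1.3).

Similarly, on $bQ$ the function $K(\cdot,t)$ is within $O(n^{-2m-2})$ of a polynomial of degree $D_0$ if $t\notin b^2Q$. By Lemma 3.1 it is within $O((b\delta)^{2m-d}\log n)$ of one in every case. Integration against $\mu$ approximates $f$ with the error in (4.1.4). By (2.2), $r=h_1f-h_2$, where each derivative of $h_1$ and $h_2$ is uniformly bounded. Replace $h_1,h_2$ by their Taylor polynomials of degree $D_0$. □

### 4.2. Estimation of the Probability of Ties

Divide an admissible cube $Q$ into $b^d$ congruent *children*, and put
$$\Lambda=n(\delta/b)^d,\qquad \sigma=n^{-1/2}(\delta/b)^{2m-d/2},\qquad J=b^{2d+2},\qquad \varepsilon=\frac{\sigma}{bJ}.$$
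Admissibility gives $\Lambda\ge b^{B-d}$ and $\varepsilon\ge n^{-2m-1}$.

**Lemma 4.1.** *Fix $k\in\mathbb N$. Suppose that $bQ$ contains no labeled point. Let $Q_1,\dots,Q_k$ be children whose triples have disjoint interiors. Let $q_0,q$ be deterministic polynomials with $c\le|q|\le C$ on $bQ$, and put*
$$Y(t)=q_0(t)+\frac1n\sum_{x_i\in bQ}q(x_i)K_Q(x_i,t).$$
*Let $\mathcal T$ be the event that every $Q_j$ contains a sample point and satisfies $\big|\max_{x_i\in Q_j}Y(x_i)\big|\le\varepsilon$. Then*
$$\Pr(\mathcal T)\le C_k\sqrt n\,b^{-(d+1)k}.\tag{4.2.1}$$

*Proof.* Replace the unlabeled sample by a Poisson process of intensity $up$. This process has exactly $u$ points with probability at least $c/\sqrt n$. It therefore suffices to prove the bound $C_kJ^{-k/2}$ for it.

Choose a smooth $\psi>0$ with $(1-\Delta)\psi=0$ on the chart. By the maximum principle, we may take $(1-\Delta)^{-1}$ of a nonnegative bump function supported outside the chart. Let $\phi_j=\chi_j\psi$, where the cutoff $\chi_j$ equals one near $Q_j$ and is supported in the interior of $3Q_j$. Then $|P\phi_j|\le C(\delta/b)^{-2m}$, and $P\phi_j=0$ on all of $Q_1\cup\dots\cup Q_k$.

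For $a\in\{0,\dots,J-1\}^k$ define
$$I_a=up+\frac{n\sigma}{Jq}\sum_{j=1}^ka_jP\phi_j.$$
The perturbation is at most $Cn\Lambda^{-1/2}$ and is supported in a set of volume at most $C_k\Lambda/n$. Hence $I_a\ge up/2$ and
$$\int|I_a-I_0|\,dx\le C_k\Lambda^{1/2},\qquad \int\frac{(I_a-I_0)^2}{I_a}\,dx\le C_k.$$
Let $\Pr_a$ be the Poisson law with intensity $I_a$. The second moment of $d\Pr_0/d\Pr_a$ under $\Pr_a$ is the exponential of the last integral. The Cauchy–Schwarz inequality gives
$$\Pr\nolimits_0(\mathcal T)^2\le C_k\Pr\nolimits_a(\mathcal T).\tag{4.2.2}$$

Couple all these processes by taking the points below the graph of $I_a$ in one unit-rate Poisson process on $X\times(0,\infty)$. They have the same points in $\bigcup_jQ_j$, and we condition on these points. Let $Y_a$ be the function $Y$ for the process with index $a$. For $t\in Q_j$,
$$\int K_Q(x,t)P\phi_i(x)\,dx=\phi_i(t)-\int P_xT_Q(x,t)\,\phi_i(x)\,dx=\mathbf 1_{i=j}\,\psi(t)+O(\delta^d).$$
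So $Y_a(t)-Y_0(t)$ has mean $\sigma a_j\psi(t)/J+o(\varepsilon)$.

This difference is a signed sum over the points between two graphs. Their expected number is at most $C_k\Lambda^{1/2}$. By (4.1.2) with $s=3$, each contributes at most
$$R=Cn^{-1}\delta^{2m-d}\log n=Cb^{2m-d}\Lambda^{-1/2}\sigma\log n.$$
By Bernstein's inequality for Poisson sums, its deviation from the mean exceeds $R\Lambda^{1/4}\log n$ with probability at most $2e^{-c\log^2n}$. Our choice of $B$ gives
$$R\Lambda^{1/4}\log n\le Cb^{-3d/4}\varepsilon\log^2n=o(\varepsilon).$$
The expected number of points in $\bigcup_jQ_j$ is at most $n$. Thus, outside an event of probability $2nJ^ke^{-c\log^2n}$,
$$Y_a(t)=Y_0(t)+a_jb\varepsilon\psi(t)+o(\varepsilon)\tag{4.2.3}$$
for all $a$, all $j$ and all sample points $t\in Q_j$.

When (4.2.3) holds and $a_j>a_j'$, the maximum of $Y_a$ over these points exceeds that of $Y_{a'}$ by more than $2\varepsilon$. So $\mathcal T$ occurs for at most one $a$. It follows that $\sum_a\Pr_a(\mathcal T)\le2$. Summing (4.2.2) over the $J^k$ values of $a$ finishes the proof. □

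### 4.3. Estimation of the Centers with Large Residual

**Proposition 4.2.** *For all $\beta,\epsilon>0$, with high probability at most $n^{\vartheta+\epsilon}$ active centers satisfy $|r(x_j)|\ge\beta$.*

*Proof.* Use the grids of side $b^{-i}$, and mark the cubes that contain such a center. Call an admissible cube *good* if $bQ$ contains no labeled point and
$$|\mu|(b^2Q)\le b^{-B}n^{-1/2}\delta^{d/2-2m}.$$
In each generation, $\sum_Q|\mu|(b^2Q)\le CMb^{2d}$. The number of cubes that are not good is therefore at most
$$Cb^d+\min\{\delta^{-d},\,Cb^{B+2d}n^{1/2}\delta^{2m-d/2}\}\le Cb^{B+2d}n^\vartheta.\tag{4.3.1}$$

Let $Q$ be good and marked. Hölder continuity of $r$ and (4.1.4) give $|q|\ge\beta/2$ on $bQ$. By (4.1.1), (4.1.2) and (4.1.4), replacing $r$ by $q$ in (4.1.3) costs at most
$$C|\mu|(b^2Q)(b\delta)^{4m-d}\log^2n+Cn^{-2m-2}\le b^{6m-B}\sigma+Cn^{-2m-2}=o(\varepsilon).$$
Consider all pairs of polynomials of degree at most $D$ with $|q_0|\le C$ on $Q$ and $\beta/2\le|q|\le C$ on $bQ$. They have a deterministic $n^{-2m-2}$-net in the supremum norms, of size $n^{C_1}$. Passing to the net costs another $o(\varepsilon)$.

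Suppose that $Q$ has at least $2\cdot3^dk$ marked children. Then $k$ of them have triples with disjoint interiors and contain active centers of the same sign. By (2.3), for that sign the maximum of $\pm\eta-\gamma_A$ over the sample points in each of these children is exactly zero. So one of the events in Lemma 4.1 occurs.

Take a union bound over cubes, signs, net points and the at most $b^{dk}$ choices of children. The total probability is at most $C_kn^{C_1+3/2}b^{-k}$. Since $C_1$ does not depend on $k$, this is $O(n^{-2})$ for a large fixed $k$.

With high probability, the numbers $n_i$ of marked cubes in the admissible generations therefore satisfy
$$n_{i+1}\le Cn_i+Cb^{B+3d}n^\vartheta.$$
There are at most $1/\kappa$ such generations, and the first has $b^{Bd}$ cubes. By (4.1.1), each cube of the last contains at most $Cb^{B+d}$ sample points. The required count is at most $Cb^{B+d}(b^{Bd}+b^{B+3d}n^\vartheta)$. Sum over the charts and take $\kappa$ small. □

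### 4.4. Estimation of the Centers with Small Residual

**Proposition 4.3.** *For every $\epsilon>0$ there is $\beta>0$ such that, with high probability, at most $n^{1-1/d+\epsilon}$ active centers satisfy $|r(x_j)|<\beta$.*

*Proof.* Now use the grids of side $b_1^{-i}$, where $b_1=\lfloor b^{1/D}\rfloor$, and mark the cubes containing such a center. Let $Q$ be admissible and marked, with no labeled point in $bQ$.

In the integral in (4.1.3), successively replace $r$ by $r(c_Q)$, $\nu_n$ by $\rho_X$, and $p$ by $p(c_Q)$. For the first and third steps use Hölder continuity. For the second use Bernstein's inequality on a polynomially fine net of values of $t$. With high probability the total error, for all $Q$ and $t\in Q$, is at most
$$C(b\delta)^{2m}\big\{(b\delta)^{1/2}+(n\delta^d)^{-1/2}\big\}\log^2n\le\delta^{2m}/b.$$
What remains is a bounded multiple of
$$\int_{bQ}K_Q(x,t)\,dx=1-\int_{X\setminus bQ}K(x,t)\,dx-\int_{bQ}T_Q(x,t)\,dx.$$
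As in Proposition 4.1, this is a polynomial up to $O(n^{-2m-2})$. Hence, for either sign, $v=\gamma_A\mp\eta$ is within $C\delta^{2m}/b$ on $Q$ of a polynomial $q_1$ of degree at most $D$.

Take a bump function $0\le\phi\le1$ in $Q$ with $\int\phi\,dx\ge c\delta^d$ and $\|P\phi\|_{L^1}\le C\delta^{d-2m}$. Since $|r|\le2\beta$ on $Q$, (4.1.1) gives
$$\int vP\phi\,dx=\gamma_A\int\phi\,dx\pm\int\phi r\,d\nu_n\ge(c\gamma_A-C\beta)\delta^d.$$
For small $\beta$ it follows that $\sup_Q|v|\ge c\delta^{2m}$, and likewise for $q_1$. Active centers of the corresponding sign are zeros of $v$, so they lie in $\{|q_1|\le Cb^{-1}\sup_Q|q_1|\}$. By Lemma 3.2 they meet at most $Cb_1^{d-1}$ cubes of the next generation in $Q$.

Allowing for cubes near the labeled points, we obtain $n_{i+1}\le Cb_1^{d-1}n_i+Cb^{2d}$. There are at most $2D/\kappa$ admissible generations. The first has at most $b^{(B+1)d}$ cubes and the last has side at least $n^{-1/d}$. So the last has at most $Cb^{(B+1)d}n^{1-1/d}$ marked cubes, each with at most $Cb^{B+d}$ sample points. Take $\kappa$ small. □

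### 4.5. Estimation of the Manifold Error

The next two estimates prepare the lower bounds. We now allow both choices of $\nu$ and put
$$e_n=\begin{cases}n^{-2m/(4m+d)}\log n,&\nu=\nu_n,\\ n^{-2m/d},&\nu=\rho_X.\end{cases}\tag{4.5.1}$$

**Proposition 4.4.** *With high probability,*
$$K\big(r(\nu-\rho_X)\big)=K\xi+Z,\qquad \|\xi\|_\infty\le e_n,\qquad \|Z\|_\infty\le e_n^2.\tag{4.5.2}$$

*Proof.* Only $\nu=\nu_n$ needs proof. Let $h=n^{-1/(4m+d)}$ and let $-\Delta\varphi_j=\theta_j\varphi_j$, with $(\varphi_j)$ an orthonormal basis. Let $\Pi$ be the projection onto the eigenfunctions with $\theta_j\le h^{-2}$, and let $K'=K-K\Pi$.

We use the bound $\sum_{\theta_j\le R^2}\varphi_j(x)^2\le CR^d$ for $R\ge1$ [15]. Summation over dyadic ranges shows that both kernels $G=\Pi$ and $G=h^{-2m}K'$ satisfy
$$\sup_t\|G(\cdot,t)\|_{L^2}\le Ch^{-d/2},\qquad \|G\|_\infty\le Ch^{-d}.$$
Their Hölder norms are at most a power of $n$.

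By (2.2), $r$ is an integral of the bounded functions
$$r_{s,x'}(x)=\omega(x,x')\big(K(x,s)-K(x',s)\big)$$
against a measure in $(s,x')$ of total variation at most $\lambda M$. Apply Bernstein's inequality to $G(\cdot,t)r_{s,x'}$ on a polynomially fine net of $(t,s,x')\in X^3$. The labeled points contribute $O(h^{-d}/n)$. With high probability,
$$\big\|G\big(r(\nu_n-\rho_X)\big)\big\|_\infty\le C\Big(\sqrt{\frac{\log n}{nh^d}}+\frac{\log n}{nh^d}\Big)\le Ch^{2m}\sqrt{\log n}.$$
Take $\xi=\Pi(r(\nu_n-\rho_X))$ and $Z=K'(r(\nu_n-\rho_X))$. □

### 4.6. Estimation of the Hypothesis Error

The constraint (2.3) holds only at the centers. The following inequality controls the error between them. We write $V^-=\max\{-V,0\}$.

**Proposition 4.5.** *For every $\epsilon>0$ the following holds with high probability. If $V\in H^{2m}(X)$, $t\ge0$ and $V(x_j)\ge-t$ for all $j$, then*
$$\int V^-dx\le\epsilon\|V\|_{L^1}+Ct+C_\epsilon n^{-2m/d}\|V\|_{2m}.\tag{4.6.1}$$

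*Proof.* Work in the unit cube of a chart and fix a large integer $T$. Call a cube *filled* if each of its $T^d$ congruent subcubes contains a sample point.

On a cube $Q$ of side $\delta$, the Bramble–Hilbert lemma gives a polynomial $q$ of degree less than $2m$ with
$$\sup\nolimits_Q|V-q|\le C\delta^{2m-d/2}|V|_{H^{2m}(Q)}.$$
By equivalence of norms on polynomials, $q$ oscillates by at most $CT^{-1}\delta^{-d}\int_Q|q|$ on each subcube. If $Q$ is filled, we obtain
$$\int_QV^-\le Ct\delta^d+\frac CT\int_Q|V|+C\delta^{2m+d/2}|V|_{H^{2m}(Q)}.\tag{4.6.2}$$

The unit cube is filled with high probability. Starting from it, divide a cube into $2^d$ parts whenever all the parts are filled. This ends in a partition into filled cubes. A final cube of side $\delta$ contains an empty grid cube of side $\delta/(2T)$. If $\pi_\delta$ is the fraction of empty cubes in that grid, then
$$\sum_Q\delta_Q^{4m+d}\le C_T\sum_{\delta\text{ dyadic}}\delta^{4m}\pi_\delta.$$
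With high probability $\pi_\delta=0$ for $n\delta^d\ge\log^2n$. For $1\le n\delta^d\le\log^2n$, the bounded differences inequality gives $\pi_\delta\le e^{-cn\delta^d}+n^{-1/3}$. For smaller $\delta$ use $\pi_\delta\le1$. The sum is thus at most $C_Tn^{-4m/d}$.

Now sum (4.6.2) with the Cauchy–Schwarz inequality, sum over the charts, and take $T$ large. □

## 5. Total Sparsity Bound

**Theorem 5.1.** *Let $\nu=\nu_n$. For every labeled sample and all $\gamma_A,\gamma_I,\epsilon>0$, almost surely for all large $u$, every minimizer of (2.1) satisfies*
$$N(X)\le u^{\max\{d/(4m+d),\,1-1/d\}+\epsilon}.\tag{5.1}$$

*Proof.* Apply Proposition 4.3 with $\epsilon/2$, and then Proposition 4.2 with $\epsilon/2$ and the resulting $\beta$. Add the two counts. □

## 6. Convergence of the Residual and Main Result

Assume (3.1). Let $E\subset X$ be compact, with nonempty interior and containing no labeled point. Choose an open $U\supset E$ whose closure contains no labeled point. In this section $c$ and $C$ do not depend on $\gamma_I$, although the required size of $n$ may.

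Define
$$W(x)=\int\omega(x,x')\,d\nu(x'),\qquad \bar f(x)=\frac1{W(x)}\int\omega(x,x')f(x')\,d\nu(x'),$$
$$a=\frac1{pW},\qquad z=\gamma_A+pr,\qquad g=P\bar f-\frac{\gamma_A}{\lambda}Pa.$$
Here $c\le a\le C$, and each derivative of $a$ is uniformly bounded. By (2.2), $f=\bar f+a(z-\gamma_A)/\lambda$. Since $Pf=\mu$,
$$\int V\,d\mu=\int gV\,dx+\frac1\lambda\int az\,PV\,dx,\qquad V\in H^{2m}(X).\tag{6.1}$$

**Proposition 6.1.** *There is $\Gamma<\infty$ such that, for each $\gamma_I\ge\Gamma$ and either choice of $\nu$, with high probability $g$ has constant sign and*
$$c\le|g|\le C,\qquad \|z\|_{L^2(U)}\le C\lambda e_n.\tag{6.2}$$
*Here $(\mu,S)$ is first replaced by $(-\mu,-S)$, if necessary, to make $g$ positive.*

*Proof.* **Step 1: $g$ is positive.** Let $4c_0$ be the gap in (3.1). Give each center the coefficient $c^*$ times the volume of its Voronoi cell. Since $K1=1$ and the cell diameters tend to zero, the resulting function tends uniformly to $c^*$. Hence $\min F_\nu\le F_\nu(0)-3c_0$. The pinball loss is $1$-Lipschitz, so $|f(x_i)|\ge3c_0$ at some labeled point.

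Changing the signs of $\mu$ and $S$ preserves (2.2), (2.3) and both penalties. We use nothing else below, so assume $f(x_i)\ge3c_0$.

If $\operatorname{osc}f\ge t$ for a fixed $t>0$, Hölder continuity gives two balls of radius $ct^2$ between which $f$ differs by at least $t/2$. For large $n$, all balls of this radius have $\nu$-mass at least $ct^{2d}$. Thus $c\lambda t^{4d+2}\le F_\nu(0)$, and
$$\operatorname{osc}f\le t_\lambda:=C\lambda^{-1/(4d+2)}.$$
It follows that $g=f(x_i)+O(t_\lambda+\lambda^{-1})$ and $\|z\|_\infty\le C(1+\lambda t_\lambda)$. For large $\lambda\ge1$ we have $c_0\le g\le C$.

**Step 2: a local energy inequality.** With $\xi,Z$ from Proposition 4.4, put
$$v=K(z+\xi-S)=\gamma_A-\eta-Z.$$
By (2.3),
$$v(x_j)\ge-e_n^2,\qquad \alpha_jv(x_j)\le e_n^2|\alpha_j|\qquad\text{for all }j.\tag{6.3}$$

Choose smooth cutoffs $0\le\zeta_k\le1$, $k\ge0$, that equal one on $U$ and vanish near the labeled points. Require that $\zeta_k=1$ near $\operatorname{supp}\zeta_{k+1}$ and $\|\zeta_k\|_{C^{2m}}\le C^{k+1}$. Put $V_k=\zeta_kv\in H^{2m}(X)$ and
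$$\mathcal E_k=\lambda^{-2}\|V_k\|_{2m}^2+\lambda^{-1}\|V_k\|_{L^1}.$$
Step 1 gives $\|V_0\|_{2m}\le C(1+\lambda t_\lambda)$. So $\mathcal E_0$ is as small as we wish when $\lambda$ is large.

Apply (6.1) to $V=V_{k+1}$. On the support of $\zeta_{k+1}$ we have $z=PV_k-\xi$. By (6.3),
$$\lambda\int gV\,dx+\int a\,PV_k\,PV\,dx\le\lambda Me_n^2+Ce_n\|V\|_{2m}.\tag{6.4}$$
For the first term, use $\int gV\ge c_0\|V\|_{L^1}-C\int V^-$. Proposition 4.5 with a small $\epsilon$, together with $n^{-2m/d}\le e_n$, gives
$$\int gV\,dx\ge c\|V\|_{L^1}-Ce_n^2-Ce_n\|V\|_{2m}.$$
For the second term, write $PV=\zeta_{k+1}PV_k+R$, where $\|R\|_{L^2}\le C^{k+1}\|V_k\|_{2m-1}$. Since $\zeta_{k+1}^2\le\zeta_{k+1}$,
$$\int a\,PV_k\,PV\,dx\ge c\|V\|_{2m}^2-C^{k+1}\|V_k\|_{2m}\|V_k\|_{2m-1}.$$
Insert both bounds in (6.4) and use Young's inequality:
$$\mathcal E_{k+1}\le C^{k+1}\lambda^{-2}\|V_k\|_{2m}\|V_k\|_{2m-1}+Ce_n^2.\tag{6.5}$$

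**Step 3: iteration.** As $H^{2m}\subset L^\infty$,
$$\|V_k\|_{L^2}^2\le C\|V_k\|_{2m}\|V_k\|_{L^1}\le C\lambda^2\mathcal E_k^{3/2}.$$
Also $\|V_k\|_{2m-1}\le\|V_k\|_{2m}^{1-1/(2m)}\|V_k\|_{L^2}^{1/(2m)}$. With $\iota=1/(8m)$ and some $C_1>1$, (6.5) becomes
$$\mathcal E_{k+1}\le\tfrac12C_1^{k+1}\mathcal E_k^{1+\iota}+C_2e_n^2.$$
Choose $\Gamma$ so that $\mathcal E_0\le C_1^{-1/\iota-1/\iota^2}$. If $\mathcal E_k>2C_2e_n^2$ for every $k$, then $\mathcal E_{k+1}\le C_1^{k+1}\mathcal E_k^{1+\iota}$. Induction would give $\mathcal E_k\le C_1^{-k/\iota}\mathcal E_0\to0$, a contradiction.

So $\|V_k\|_{2m}\le C\lambda e_n$ for some $k$. Since $z=PV_k-\xi$ on $U$, (6.2) follows. □

**Proposition 6.2.** *Under the same assumptions, with high probability $N(E)\ge c\,e_n^{-d/(2m)}$.*

*Proof.* Write $N=N(E)$. Divide a fixed cube inside $E$ into between $2(N+1)$ and $2^{d+1}(N+1)$ congruent subcubes. At least half have no active center in their interior. Place a rescaled copy of a fixed nonnegative bump function of height one inside each of these, and let $\phi$ be the sum. Then
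$$\int\phi\,d\mu=0,\qquad \int g\phi\,dx\ge c,\qquad \|P\phi\|_{L^2}\le C(N+1)^{2m/d}.$$
By (6.1) and (6.2), $c\le Ce_n(N+1)^{2m/d}$. □

**Theorem 6.1.** *Suppose that the labels carry a signal. Let $E\subset X$ be compact, with nonempty interior and containing no labeled point. There is $\Gamma<\infty$ such that the following holds for $\nu=\nu_n$, each $\gamma_I\ge\Gamma$ and each $\epsilon>0$. Almost surely, for all large $u$, every minimizer of (2.1) satisfies*
$$\frac{u^{d/(4m+d)}}{\log u}\le N(E)\le u^{d/(4m+d)+\epsilon}.\tag{6.6}$$
*If $d=1$, the same bounds hold for $N(X)$.*

*Proof.* The lower bound follows from Proposition 6.2 and (4.5.1), because $d/(2m)<1$.

For fixed $\gamma_I$ the functions $z$ are equicontinuous, so (6.2) implies that $z\to0$ uniformly on $E$. Thus $|r|\ge\gamma_A/(2\max p)$ on $E$ for large $u$, and Proposition 4.2 gives the upper bound. For $d=1$, Theorem 5.1 bounds $N(X)$. □

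## 7. The Sparsity of the Algorithm without the Manifold Error

The manifold error vanishes if we use the population energy, and also if we drop the graph term. These two changes have opposite effects.

**Theorem 7.1.** *Under the assumptions of Theorem 6.1, take $\nu=\rho_X$ and $\gamma_I\ge\Gamma$. There is $c>0$ such that almost surely, for all large $u$, every minimizer satisfies*
$$N(E)\ge cu.\tag{7.1}$$
*If instead $\gamma_I=0$, some minimizer satisfies $N(X)\le l$.*

*Proof.* The first statement is Proposition 6.2 with $e_n=n^{-2m/d}$.

The second is standard. Take a minimizer of smallest support. If it had more than $l$ nonzero coefficients, some nonzero direction on its support would leave $f(x_1),\dots,f(x_l)$ unchanged. The $l_1$ norm is affine along this direction until a coefficient vanishes, and so is constant by optimality. This produces a minimizer of smaller support. □

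## 8. Conclusion

A single label can activate polynomially many unlabeled centers through the graph Laplacian. With the population energy, the $l_1$-regularizer leaves a positive fraction of them active. The manifold error breaks the ties in the optimality conditions and lowers the count away from the labels to $u^{d/(4m+d)+o(1)}$. For example, the periodized exponential kernel on the circle uses $u^{1/5+o(1)}$ centers in total.

For $d\ge2$ the exponent is determined outside any prescribed neighborhood of the labeled points, with $\Gamma$ depending on that neighborhood. For the total count we have shown only that the exponent lies between $d/(4m+d)$ and $1-1/d$. The labeled sample, the weights and the regularization parameters are fixed throughout.
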